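# Making Solomonoff Induction Keep Pace or What You Save in Time You Pay in Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clock signals make Solomonoff induction computable, with $O(\ell)$ expected errors on generators of length $\ell$. We ask what remains of this guarantee when the learning system has to keep pace with the clock. Generators run on a universal machine with steady, constant simulation overhead. The learning system's time is measured as memory traffic, so the lower bounds cover multitape Turing machines and logarithmic-cost random access machines. No complexity assumption is used.

The main result, the speed-error theorem, concerns probabilistic generators which print all their coin tosses. Every linear-time learning system has an infinite expected number of errors on one of them. With time $O(n\,a(n))$ for $n$ observations, where $a(n)=o(\log n)$ is unbounded and mildly regular, the optimal error bound is $a^{-1}(2^{\ell\pm O(\log \ell)})$. If tosses may be hidden, a single generator defeats all learning systems with time $o(n\log n)$. Finally, a multitape Turing machine with constant time per observation can learn every clocked deterministic generator, but the best error bound for such machines grows like the busy beaver function.

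## 1 Introduction

A synchronous learning system works while its environment keeps running. Zimmermann and Cremers [20] proposed this setting after showing that a sequence is learnable whenever its generation time has a provably total recursive bound. They observed that a generator which emits clock signals always has such a bound, so that universal induction becomes effective. They left efficiency, and the treatment of probabilistic generators, to future research. In particular, their learning system is not charged for its own computations. Charging for them raises three questions:

1. Can a linear-time learning system retain Solomonoff's finite bound on the expected number of errors [19]?
2. How does the best error bound depend on the available time?
3. Can a fast system at least learn every generator in the limit?

The first answer is negative, even for generators which print all their coin tosses. For these generators we answer the second question by nearly matching bounds, for regular time bounds between $n$ and $n\log n$. The third answer is positive for deterministic generators, and negative below time $n\log n$ if tosses may be hidden. Sections 2 and 3 specify the reference machine and the measure of time to which these statements refer.

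The lower bounds of Legg [14] and of Filan, Hutter and Leike [6] let the generator run the predictor and contradict it. A clocked generator cannot keep this up against a faster predictor. Papazov and Flammarion [15] show that observed time bounds permit identification in the limit, but do not charge for the learner's time. Polynomial-time universal induction is tied to open problems of complexity theory [13, 9]. Unconditional time and memory bounds are known for prediction with experts [12, 17], but there the experts are black boxes, whereas our learning systems know the text of every program.

Our main tool is the overlap or information transfer method, which gives lower bounds for fixed online problems [5, 16, 4]. In the speed-error theorem, each hard generator is predictable in constant time per step once it is known, so the difficulty comes entirely from induction. To our knowledge, this is the first unconditional trade-off between time and errors for universal induction on clocked programs.

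## 2 The Generator Space

Generators are programs for a monotone Turing machine with a fair coin. A step is of one of three kinds. A *deterministic step* prints one bit or nothing. An *open toss* prints a random bit, which also selects the next state. A *hidden toss* selects the next state by a random bit and prints nothing.

**Definition 1.** *The* stream *of a program is the sequence $s_1s_2\ldots$, where $s_n$ is the bit printed in step $n$, or the clock signal $\#$ if no bit is printed or the program has halted. A program is* open *if it never makes a hidden toss, and* deterministic *if it never tosses.*

This is the clocked sequence of [20, Section 8], written with three letters. Programs are binary strings, and $|p|$ is the length of $p$. Our hard programs are self-delimiting and almost surely print infinitely many bits, so the lower bounds also hold under the conventions of [20].

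We fix a universal reference machine $U$ which simulates at a *steady pace*. This means that every machine $M$ with at most $h_0$ work tapes has a code $\langle M\rangle$ and constants $c_0,c$ with the following property. The stream of $U$ on $\langle M\rangle p$ is that of $M$ on $p$, with $c_0$ clock signals in front and $c-1$ further clock signals before each symbol. The kinds of tosses and halting are preserved. Here $h_0$ is an absolute constant, large enough for the machines below.

The usual universal machine has this property if it has enough tapes and sweeps the whole transition table of $M$, in a fixed number of steps, for each simulated step. Some such assumption is needed, since a reference machine which idled longer and longer would give the learning system unbounded extra time. Logarithms are binary.

## 3 Learning Systems

We make internal computation free and charge only for the use of memory.

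**Definition 2.** *A* learning system *$\Lambda$ consists of a processor, a cache, and a memory whose addresses and cell contents are binary strings. At the start of round $n$ the processor knows only $n$ and the cache. It announces a* forecast, *which is a probability distribution on $\{0,1,\#\}$, and then receives $s_n$. Throughout the round it may read and write cells. It ends the round by leaving a string of fixed length $r(n)=O(\sqrt n)$ in the cache.*

The processor's decisions may be arbitrary functions of what it has seen in the round. The system is *effective* if these functions are recursive and the memory is initially empty.

**Definition 3.** *The* cost *of an access is one plus the length of the address plus the length of the content read or written. The* traffic *is the sum of these costs. $\Lambda$ has* speed *$a$ if its traffic in the first $n$ rounds is $O(n\,a(n))$, uniformly over all streams.*

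Speeds are nondecreasing functions with positive integer values. A system may save up its budget and spend it in a single round.

A random access machine with logarithmic-cost time $O(n\,a(n))$ has speed $a$. So has a multitape Turing machine with time $O(n\,a(n))$, for $a(n)\le n$, by the following *block simulation*. Call the rounds $2^e\le n<2^{e+1}$ *epoch $e$*. During this epoch, store the tapes in cells of $e+1$ symbols with addresses of length $O(e)$. Cache the block under each head and its two neighbours, and reload after every $e+1$ steps at cost $O(e+1)$. Regrouping the tapes at the start of the epoch costs $O(2^ea(2^e))$. On the other hand, a machine which accesses one word of $\log n$ bits per round has speed $\log n$.

**Definition 4.** *An* error *is a round in which the forecast has total variation distance at least $1/4$ from the true distribution of $s_n$ given $s_{1:n-1}$. $\mathrm{Err}_\Lambda(\ell)$ is the largest expected number of errors of $\Lambda$ on an open program of length at most $\ell$. $\mathrm{Err}^{\det}_\Lambda(\ell)$ is defined likewise for deterministic programs.*

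The Bayesian mixture of all clocked programs, with weights $2^{-2|p|-1}$, is computable to any precision. Solomonoff's argument [19] bounds its expected number of errors by $O(\ell)$.

The *guess* of $\Lambda$ is 1 if its forecast gives the symbol 1 probability above $1/2$, and 0 otherwise. If the next symbol is a bit determined by the past, a wrong guess means a distance of at least $1/2$, and hence an error.

We describe hard generators by their streams on fixed machines $M$. Merging $c$ consecutive rounds turns a learning system for $U$ into one for $M$. Its round $n$ ends with the original round $c_0+cn$, and each of its errors is an error of the original system.

## 4 Window Generators

We construct $k$ generators which print fair coin tosses, except for at most one short passage computed from the past. Each works on its own time scale. We will see that noticing these passages requires traffic on each scale separately.

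Let $A$ and $w$ be powers of two, and let
$$k=2^{13}A,\qquad w\ge 2^k,\qquad N=2^{k+1}w^4\le 2w^5. \tag{1}$$

### 4.1 The Construction

The passage is computed by combining inner products [3] with a small-bias construction from [1]. Identify the field $\mathbf F$ of $4w$ elements with a space of binary vectors, and write $u\cdot v$ for the inner product modulo 2. For $u,v\in\mathbf F$ put
$$\beta_{u,v}=(u^j\cdot v)_{0\le j<2w}\in\{0,1\}^{2w}.$$
Let $L$ be a multiple of $16w^2$. Cut $x,y\in\{0,1\}^L$ into $16w^2$ pieces $x_{u,v},y_{u,v}$ of equal length, and define
$$E(x,y)=\bigoplus_{u,v}\,(x_{u,v}\cdot y_{u,v})\,\beta_{u,v}.$$

**Lemma 1.** *For uniform independent $x,y$, nonzero $\lambda\in\{0,1\}^{2w}$, and functions $f,g$ with values in $[0,1]$,*
$$\bigl|\mathbf E\,[f(x)g(y)(-1)^{\lambda\cdot E(x,y)}]\bigr|\le 2^{-L/8}.$$

**Proof:** The polynomial $\sum_j\lambda_ju^j$ has fewer than $2w$ roots. For each other $u$, half of all $v$ satisfy $\lambda\cdot\beta_{u,v}=1$. Thus $\lambda\cdot E(x,y)$ is the inner product of $x$ and $y$ on a fixed set of $t\ge L/4$ coordinates. Fix the other coordinates. The remaining sign matrix is a Hadamard matrix of order $2^t$, with operator norm $2^{t/2}$, and the restrictions of $f$ and $g$ have Euclidean norm at most $2^{t/2}$. The expectation is therefore at most $2^{-t/2}$ in absolute value. □

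For each *level* $i\in\{0,\ldots,k-1\}$ put
$$L=2^iw^4,\qquad J=2^{k-1-i},\qquad m=k-i+3,$$
so that $2^m=16J$. Divide $N$ rounds into $J$ consecutive *windows* of length $4L$. In a window, let $x$ be the first quarter, $y$ the third quarter, and $z$ the last $w$ bits. The window is *triggered* if the first $m$ bits of $E(x,y)$ are zero. Its *answer* consists of the last $w$ bits of $E(x,y)$.

**Definition 5.** *The* window generator *$P_i$ prints $N$ bits. In the first triggered window of level $i$, if there is one, it prints the answer as $z$. All other bits are open tosses.*

Once $w$ exceeds an absolute constant, one fixed machine produces $P_i$ with one step per bit. It stores $x$ during the first quarter of a window and rewinds during the second. During the third it computes the $16w^2$ inner products. During the fourth it obtains $E(x,y)$ from them in $w^3(\log w)^{O(1)}<L-w$ steps. Scratch tapes are erased during the first half of the next window. All this runs alongside the tossing, and heads sweeping over unary rulers keep the time.

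The rulers and the field are prepared silently in $O(N)$ steps, the rulers by repeated doubling. The machine first writes down a common bound $O(N)$ for the part of the preparation which depends on $i$, and waits until that many steps have passed. Hence the length of the preparation reveals nothing about $i$. Unless stated otherwise, the machine prints zeros forever after the $N$ bits.

### 4.2 The Cost of Watching a Window

Run a learning system through a window. Call a cell *transferred* if it is written in the first half and its first access in the second half is a read. Let $R$ be the total cost of these first reads. We consider two events:

- $F$: the window is triggered and $z$ equals its answer.
- $G$: each half has traffic at most $32AL$, we have $R\le L/256$, and at least $w/2$ bits of $z$ are guessed wrongly.

**Lemma 2.** *Fix the cache and memory at the start of a window, and suppose that the cache at its midpoint has at most $L/64$ bits. If the window is filled with uniform bits, then*
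$$\Pr(F\cap G)\ge 2^{-m-w}\Pr(G)-2^{-L/16}.$$

**Proof:** Fix all bits of the window except $x$ and $y$. We will write the indicator of $G$ as a combination of products $f(x)g(y)$ with small total weight, and then apply Lemma 1.

A *record* consists of a cache content and a list of distinct cells with contents, ordered by address. The true record of $(x,y)$ gives the cache and the transferred cells as they are at the midpoint. Let $\Pi$ be the set of records whose listed cells cost at most $L/256$ to read. Such a list can be written with $L/128$ letters, using two bit symbols, a separator and a padding symbol. Hence
$$|\Pi|\le 2^{L/64}\,4^{L/128}=2^{L/32}.$$

Let $\pi\in\Pi$. The run on the first half depends only on $x$. Put $f_\pi(x)=1$ if this run has traffic at most $32AL$, ends with the cache of $\pi$, and writes every listed cell, leaving the listed content in it. Let $S_\pi(x)$ be the set of unlisted cells which it writes.

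The *trial run* is the run on the second half which starts with the cache of $\pi$ and with the memory from the start of the window, overwritten by the list. It depends only on $y$. Put $g_\pi(y)=1$ if it finishes with traffic at most $32AL$, reads every listed cell before any write to that cell, and guesses at least $w/2$ bits of $z$ wrongly. Let $T_\pi(y)$ be the set of unlisted cells whose first access in the trial run is a read. In all other cases $f_\pi$ and $g_\pi$ are zero. We claim that
$$\mathbf 1_G(x,y)=\sum_{\pi\in\Pi}f_\pi(x)\,g_\pi(y)\,\mathbf 1[S_\pi(x)\cap T_\pi(y)=\emptyset]. \tag{2}$$

Suppose $f_\pi(x)=1$. The true second half and the trial run start with the same cache, and their memories differ only within $S_\pi(x)$. They agree until they read a cell of $S_\pi(x)$ which they have not yet overwritten. If either run makes no such read, they coincide.

If the summand for $\pi$ is 1, the trial run makes no such read. Then the runs coincide, $\pi$ is the true record, and $G$ holds. Conversely, if $G$ holds and $\pi$ is the true record, the true run makes no such read, and the summand is 1. This proves (2).

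A half with traffic at most $32AL$ accesses at most $32AL/k=L/256$ cells with addresses of length at least $k$. There are fewer than $2^k\le L/256$ shorter addresses. So $|S_\pi(x)|\le L/128$ when $f_\pi(x)=1$, and $|T_\pi(y)|\le L/128$ when $g_\pi(y)=1$.

Now colour all cells red or blue independently and uniformly, an idea familiar from [16, 11]. For finite sets $S,T$,
$$\mathbf 1[S\cap T=\emptyset]=\mathbf E\bigl[\,2^{|S|}\mathbf 1[S\text{ is red}]\cdot 2^{|T|}\mathbf 1[T\text{ is blue}]\,\bigr].$$
Insert this into (2). For a fixed colouring, each summand is a function of $x$ times a function of $y$, both with values in $[0,2^{L/128}]$. For $\lambda\ne0$, Lemma 1 gives
$$\bigl|\mathbf E[\mathbf 1_G\,(-1)^{\lambda\cdot E(x,y)}]\bigr|\le 2^{L/32+L/64-L/8}\le 2^{-L/16}.$$

Finally, $\mathbf 1_F=2^{-m-w}\sum_\lambda\pm(-1)^{\lambda\cdot E(x,y)}$, where $\lambda$ ranges over the vectors supported on the first $m$ and last $w$ coordinates, and the signs depend only on $\lambda$ and $z$. Multiply by $\mathbf 1_G$ and take expectations. The term $\lambda=0$ contributes $2^{-m-w}\Pr(G)$, and the others together at most $2^{-L/16}$ in absolute value. Averaging over the fixed bits completes the proof. □

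**Lemma 3.** *Assume (1), and fix the state of a learning system. Suppose that during the next $N$ rounds its traffic is at most $AN$ on every input and its cache has at most $w^4/64$ bits. Choose $i$ uniformly and feed it $P_i$. Then, with probability at least $1/200$, an answer is printed and at least $w/2$ of its bits are guessed wrongly.*

**Proof:** First feed the system $N$ uniform bits. Independently choose a uniform level and a uniform window of that level. The traffic in this window, divided by $4L$, has expectation at most $A$.

A read contributes to $R$ only if it and the latest earlier write to its cell lie in different halves of the window. Since all windows are dyadic intervals, this happens for at most one window of one level. Therefore
$$\mathbf E\Bigl[\frac{R}{4L}\Bigr]=\frac1{kN}\,\mathbf E\sum_{\text{all windows}}R\;\le\;\frac Ak.$$
By Markov's inequality, the traffic condition of $G$ and its condition on $R$ each fail with probability at most $1/8$. As $z$ is uniform, the condition on the guesses holds with probability at least $1/2$.

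Expanding into characters as above, Lemma 1 shows that a given window is triggered with probability at most $2^{-m}+2^{-L/8}$. Thus some window of the chosen level is triggered with probability at most $1/16+J2^{-L/8}\le1/8$. Let $\gamma_i$ be the probability, given level $i$, that $G$ holds and no earlier window of that level is triggered. The average of the $\gamma_i$ is at least $1/2-3/8=1/8$.

Now consider $P_i$. A sequence of complete untriggered windows has the same probability under $P_i$ as under uniform bits. After it, each window content in $F$ is $2^w$ times as likely as under uniform bits. Apply Lemma 2 after each such sequence, and sum over the $J$ disjoint possibilities for the first triggered window. The probability in question is, for level $i$, at least
$$J\bigl(2^{-m}\gamma_i-2^{w-L/16}\bigr)\ge\frac{\gamma_i}{16}-2^{k+w-w^4/16}.$$
Its average over $i$ exceeds $1/200$. □

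## 5 Speed-Error Theorem

The number of errors is governed by the first round in which a system can afford to run about $2^\ell$ programs side by side.

**Definition 6.** *The* horizon *of an unbounded speed $a$ is $H(\ell)=\min\{n: a(n)\ge2^\ell\}$. The speed is* moderate *if it is unbounded, computable in time polynomial in $n$, of order $o(\log n)$, and satisfies $a(n^2)\le2a(n)$ for all large $n$.*

**Speed-Error Theorem:** *Let the reference machine simulate at a steady pace.*

*(a) Every learning system of bounded speed has an infinite expected number of errors on some open program.*

*(b) If $a$ is moderate, every learning system $\Lambda$ of speed $a$ satisfies, for large $\ell$,*
$$\mathrm{Err}_\Lambda(\ell)\ge H(\ell-O(\log\ell)).$$

*(c) If $a$ is recursive, unbounded and $O(\log n)$, some effective learning system $\Lambda$ of speed $a$ satisfies*
$$\mathrm{Err}_\Lambda(\ell)\le 2H(\ell)+8\cdot4^\ell.$$

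**Proof:** The lower bounds follow from Lemma 3 by two different choices of $w$. The upper bound follows by simulating as many programs as the speed allows.

*(a)* The program for level $i$ makes open tosses until the first 1 appears. If this takes $t$ tosses, it sets $w=2^{k+t}$ and produces $P_i$. This is finished by round $O(N)$, with a constant independent of $A$, $t$ and $i$. Up to then the traffic is $O(N)$, and the cache has $O(\sqrt N)=O(w^{5/2})$ bits.

For a sufficiently large fixed $A$, Lemma 3 therefore applies for every $t$. The bits of an answer are determined by the past, so wrong guesses on them are errors. Averaged over the $k$ programs, the expected number of errors is at least
$$\sum_{t\ge1}2^{-t}\,\frac{2^{k+t}}{400}=\infty.$$
So it is infinite for one of them.

*(b)* Let $j$ be large. There is a deterministic program $q$ of length $O(\log j)$ which evaluates $a(1),a(2),\ldots$ and halts when a value reaches $2^j$. Its running time $\tau$ satisfies $H(j)\le\tau\le H(j)^{O(1)}$. Hence $\tau^6\le(H(j)-1)^{2^e}$ for a constant $e$, and
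$$2^j\le a(\tau)\le a(\tau^6)\le2^e\,a(H(j)-1)<2^{j+e}. \tag{3}$$

Let $w$ be the least power of two with $w\ge400\tau$. Put $A=2^{j+b}$, where $b$ is a constant chosen below. By (3), $k=O(a(\tau))=o(\log\tau)$, so (1) holds for large $j$.

The program for level $i$ determines $\tau$ by silently simulating $q$ on a single tape, in $O(\tau^2)=O(N)$ steps. It then produces $P_i$. It finishes by round $c_1N\le\tau^6$, where $c_1$ does not depend on $b$ or $j$. By (3), the traffic up to then is $O(2^jN)$, which is at most $AN$ for a suitable $b$. The cache again has $O(w^{5/2})$ bits.

By Lemma 3, for some $i$ there are at least $w/2\ge200H(j)$ errors with probability at least $1/200$. The program consists of a fixed machine code, self-delimiting codes of $q$ and $\log k$, and $\log k$ bits for $i$. Its length is $j+O(\log j)$. Taking $j=\ell-O(\log\ell)$ gives (b).

*(c)* The system records the stream. At the start of epoch $e$ it runs every program $q$ with $2^{|q|}\le a(2^e)$ against the record, using the observed bits as the outcomes of open tosses. It continues these simulations throughout the epoch. A program is discarded when it contradicts the stream or is about to make a hidden toss.

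Let $t_q$ be the number of tosses which $q$ has made so far. The system announces the next-symbol distribution of a surviving program which minimizes $4|q|+t_q$, or an arbitrary forecast if none survives. Fewer than $2a(2^e)$ programs are simulated. By block simulation, the epoch has traffic $O(2^ea(2^e))$ and needs a cache of $O(\log^2 n)$ bits. Thus the system has speed $a$.

Let the generator be an open program $p$ with $|p|\le\ell$. It is included from some round before $2H(\ell)$ onwards and is never discarded. We bound the later errors by a Hellinger argument, as is usual for minimum description length prediction [2, 18].

For every program $q$, included or not, let $Z_q=2^{t_p-t_q}$ as long as $q$ would survive, and $Z_q=0$ afterwards. In a round in which $q$ and $p$ have the same forecast, $Z_q$ does not increase. If their forecasts differ, there are three cases:

- $p$ prints a fixed bit and $q$ tosses. Then $Z_q$ is at least halved.
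- $p$ tosses and $q$ prints a fixed bit. Then $Z_q$ becomes zero with probability at least $1/2$, and otherwise doubles.
- Their forecasts have disjoint supports. Then $Z_q$ becomes zero.

In each case the conditional expectation of $\sqrt{Z_q}$ after the round is at most $2^{-1/2}$ times its value before. Since $Z_q\le1$ initially, telescoping gives
$$\mathbf E\sum_{\text{rounds of disagreement}}\sqrt{Z_q}\;\le\;\frac1{1-2^{-1/2}}<4,$$
where $Z_q$ is taken at the start of each round.

If $q$ is selected while $p$ is included, then $\sqrt{Z_q}\ge4^{|q|-|p|}$. So $q$ causes at most $4\cdot4^{|p|-|q|}$ later errors in expectation. Since $\sum_q4^{-|q|}=2$, the total is at most $8\cdot4^\ell$. □

For moderate $a$ and large $\ell$ we have $H(\ell)\ge2^{2^\ell}$ and $H(\ell+1)>(H(\ell)-1)^2$. The optimal error bound therefore lies between $H(\ell-O(\log\ell))$ and $H(\ell+1)$. For example, with time $O(n\sqrt{\log n})$ it is
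$$2^{2^{2\ell\pm O(\log\ell)}}.$$

The theorem also brings back the hierarchy of axiom systems considered in [20]. There, $RCA_0$ suffices for all synchronous learning. But let $a$ be the inverse Ackermann function, which is moderate. By (b), the errors of a system of speed $a$ have no primitive recursive bound, and hence no bound which $RCA_0$ proves total. By (c), a bound which $ACA_0$ proves total can be attained.

## 6 Learnability and Hidden Tosses

By part (c), an arbitrarily slowly growing recursive speed suffices to learn all open programs in the limit. This fails for general probabilistic generators.

**Hidden Toss Theorem:** *Let the reference machine simulate at a steady pace. There is a program on which every learning system of speed $o(\log n)$ almost surely makes infinitely many errors.*

**Proof:** The program runs through phases, one for each sufficiently large power of two $A$. In a phase it sets $w=2^k$, chooses $i$ by $\log k$ hidden tosses, and produces $P_i$. The lengths of the phases are fixed. The phase for $A$ ends by round $O(N)$, and $\log N=\Theta(A)$. Hence Lemma 3 applies to all late phases, whatever has happened before.

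Given the past, the $N$ bits of a phase have the distribution $\bar P=\frac1k\sum_iP_i$. The relative entropy of $P_i$ with respect to $\bar P$ is at most $\ln k$. Call a round *exceptional* if the forecasts of $P_i$ and $\bar P$ have distance above $1/4$. By the chain rule and Pinsker's inequality, the expected number of exceptional rounds is at most $8\ln k$. So this number reaches $w/2$ with probability at most $16(\ln k)/w<1/400$.

With probability at least $1/400$, therefore, an answer bit is guessed wrongly in a round which is not exceptional. The system's forecast then has distance at least $1/2-1/4$ from that of $\bar P$, which is an error. This bound holds in every late phase, conditionally on the past. Thus the probability of making no error after any given phase is zero. □

## 7 Real-Time Learning Frameworks

We return to the deterministic generators of [20]. The free computation in Definition 2 is too generous here, because a processor could recompute any deterministic stream from the round number. We therefore use Turing machines and limit each round separately.

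**Definition 7.** *A* tape system with delay *$d$ is a multitape Turing machine which, in round $n$, makes $O(d(n))$ steps, prints its forecast, and then receives $s_n$ in its finite control. It is a* real-time *system if $d$ is constant.*

Let $BB(\ell)$ be the largest running time on $U$ of a halting deterministic program of length at most $\ell$.

**Real-Time Theorem:** *Let the reference machine simulate at a steady pace. The following hold, with the inequalities for large $\ell$.*

*(a) Every real-time system has $\mathrm{Err}^{\det}_\Lambda(\ell)\ge BB(\ell-O(\log\ell))$.*

*(b) For $0<\gamma<1$, every tape system with delay $n^\gamma$ has $\mathrm{Err}_\Lambda(\ell)\ge2^{(1/\gamma-1)\ell-O(\log\ell)}$ on open programs.*

*(c) Some real-time system has $\mathrm{Err}^{\det}_\Lambda(\ell)\le BB(\ell+O(\log\ell))$, and its forecasts are eventually exact on every deterministic program.*

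*(d) For every recursive, nondecreasing, unbounded $d$, some tape system with delay $d$ has a recursive bound on $\mathrm{Err}^{\det}_\Lambda$.*

**Proof:** The lower bounds count the tape contents within reach of the heads, an idea going back to Hartmanis and Stearns [10]. Consider $w$ rounds in which a tape system makes at most $Aw$ steps. Its *view* consists of its state and the cells within distance $Aw$ of its heads at the start of these rounds. There are at most $2^{\kappa Aw}$ views, where $\kappa\ge1$ depends only on the system.

A view determines a strategy for guessing a string of $w$ bits. To define it for every view, stop the machine after $Aw$ steps and set missing guesses to zero. Call $(y_1,\ldots,y_k)\in(\{0,1\}^w)^k$ *hard* if every view, used afresh on each $y_i$, makes more than $kw/4$ wrong guesses in total.

For a fixed strategy, strings correspond bijectively to their patterns of wrong guesses. The binary entropy of $1/4$ is below $5/6$, so at most $2^{5kw/6}$ tuples give a fixed view at most $kw/4$ wrong guesses. If $k\ge12\kappa A$, the fraction of tuples which are not hard is consequently at most
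$$2^{\kappa Aw-kw/6}\le1/2. \tag{4}$$

*(a)* Here $A$ and $k\ge12\kappa A$ are constants. A fixed machine receives these numbers, a description of the tape system with its rounds merged, a halting program $q$, and an index $i$. It silently finds the running time $\tau$ of $q$ and puts $w=4\tau$. It then finds the first hard tuple by exhaustive search. After waiting until a step which does not depend on $i$, it prints $y_i$, one bit per step, followed by zeros.

When printing begins, the system has the same view for all $i$. So it makes more than $\tau$ errors for some $i$. The program is deterministic and has length $|q|+O(\log|q|)$. Choosing $q$ with maximal running time proves (a).

*(b)* Let $k$ and $w$ be powers of two. After a common preparation of $O(kw)$ steps, program $i$ prints $y_1,\ldots,y_k$ by open tosses and stores $y_i$. It rewinds silently and prints $y_i$ again, followed by zeros. The repetition ends by round $O(kw)$, so we can take $A=O((kw)^\gamma)$.

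For large $k$, the condition $k\ge12\kappa A$ holds with some $w=\Theta(k^{1/\gamma-1})$. The view before the repetition depends on the tuple but not on $i$. By (4), some $i$ causes at least $w/8$ errors in expectation. The program has length $\log k+O(\log\log k)$, which proves (b).

*(c)* We use identification by enumeration [8]. The system records the stream and tries programs in order of length. It simulates its candidate at two steps per round until it has caught up. From then on it predicts the candidate's next symbol with probability one. After a mismatch or a toss, it erases the simulation and takes the next program. The record needs two heads. By [7], several heads on a tape can be simulated in real time on ordinary tapes.

Regard a toss as producing a fourth symbol forever. Let $n_\ell$ be the least length at which all distinct streams of programs of length at most $\ell$ have distinct prefixes. Suppose the generator is one of these programs and is deterministic. After round $n_\ell$, each wrong candidate occupies $O(n_\ell+\ell)$ rounds. So a correct candidate has been reached and has caught up by round $O(2^\ell(n_\ell+\ell))$.

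The number of distinct streams can be written with exactly $\ell+1$ bits. From this string one computes $n_\ell$, by simulating until that many distinct prefixes appear. A program of length $\ell+O(\log\ell)$ can therefore count beyond the last error and halt.

*(d)* A background process, given one step per round, evaluates $d(1),d(2),\ldots$ and maintains a nondecreasing number $K\to\infty$ with $K^2\le d(n)$ in round $n$. During epoch $e$, with $K$ as it was at the start, the system tabulates the symbols of the first $K$ programs for epoch $e+1$. Symbols for the same round are placed next to each other. One pass over the table per program suffices, so this takes $O(K^2)$ steps per round.

In epoch $e+1$ the system scans the table and follows the first program which it has never seen to be wrong, counting a toss as wrong. All programs of length at most $\ell$ are included from a round computable from $\ell$. After that, each error eliminates one of the fewer than $2^{\ell+1}$ programs preceding the generator. □

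## 8 Conclusion

Clock signals make universal induction effective, but its error guarantee depends sharply on the time given to the learning system. For open generators, a finite expected number of errors is attainable at every unbounded recursive speed and at no bounded speed. At moderate speeds, running all affordable programs side by side is optimal up to $O(\log\ell)$ bits of program length. For deterministic generators and real-time Turing machines, the incomputability which the clock removes from the learning system reappears in its error bound.

Two cases remain open. Our lower bounds for memory traffic do not reach speed $\log n$, so they do not cover machines with unit-cost operations on words of logarithmic length. Our lower bound for deterministic generators uses linear tapes and a limit on each round. Whether it also holds for Turing machines with linear total time is not settled here.

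## References

1. N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.
2. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.
3. B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2):230–261, 1988.
4. R. Clifford, M. Jalsenius, and B. Sach. The complexity of computation in bit streams. arXiv:1504.00834, 2015.
5. S. A. Cook and S. O. Aanderaa. On the minimum computation time of functions. *Transactions of the AMS*, 142:291–314, 1969.
6. D. Filan, M. Hutter, and J. Leike. Loss bounds and time complexity for speed priors. arXiv:1604.03343, 2016.
7. P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Real-time simulation of multihead tape units. *Journal of the ACM*, 19(4):590–607, 1972.
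8. E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.
9. H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.
10. J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS*, 117:285–306, 1965.
11. J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 3:211–219, 2007.
12. E. Hazan and T. Koren. The computational power of optimization in online learning. In *Proc. STOC*, 2016.
13. S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *Proc. FOCS*, 2023.
14. S. Legg. Is there an elegant universal theory of prediction? In *Proc. ALT*, pages 274–287, 2006.
15. H. Papazov and N. Flammarion. Learning algorithms in the limit. In *Proc. COLT*, 2025. arXiv:2506.15543.
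16. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4):932–963, 2006.
17. B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
18. R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432, 1978.
19. R. J. Solomonoff. The convergence theorem for universal prediction, in [18].
20. J. Zimmermann and A. B. Cremers. Making Solomonoff induction effective or you can learn what you can bound. In *Proc. CiE*, volume 7318 of *Lecture Notes in Computer Science*. Springer, 2012.

*Correction to the citations:* [18] and [19] are the same paper. The citation [18] in the proof of part (c) of the speed-error theorem should refer to J. Poland and M. Hutter, Asymptotics of discrete MDL for online prediction, *IEEE Transactions on Information Theory*, 51(11):3780–3795, 2005.
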